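# Compression of Digital Data Bases with Unknown Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract** Coifman and Gavish measure how well two partition trees organize a matrix by the $\ell_p$ entropy of its tensor Haar-like coefficients, and they search for such trees by a heuristic iteration. We give a compression method that does not need to find them. Let $M$ be a real $n\times n$ matrix whose $\ell_p$ entropy is at most 1 for some unknown pair of balanced trees, and let $n\le K\le n^2$. For $4/3\le p<2$, a randomized polynomial-time algorithm encodes $M$ in $K$ bits with $L_2$ error $K^{1/2-1/p}$, up to powers of $\log n$ in both quantities. No code has a better exponent, even when the trees are given. For $p<4/3$ we obtain the error $K^{1/8-1/(2p)}$, which falls short of the rate for known trees. When the entries lie on a fixed finite grid of equally spaced values, we obtain $K^{1/2-1/p}$ for every $0<p<2$. The method replaces the coupled search for two trees by separate convex programs on the rows and on the columns.

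**Key words:** Data matrices, Tensor Haar basis, $\ell_p$ entropy, Unknown permutations, Nonlinear approximation, Factorization norms

## 1 Introduction

> The fundamental problem of communication is that of reproducing at one point either exactly or approximately a message selected at another point. – C. E. Shannon [17]

Transform coding begins with a basis in which the signal is sparse. For an image, the positions of the pixels supply that basis. A questionnaire or a term–document matrix arrives with its rows and columns in no meaningful order, so the basis is itself unknown.

In [6], Coifman and Gavish carried Strömberg's tensor Haar approximation [19] over to this setting. A partition tree on the rows and one on the columns induce an orthonormal basis $\Psi$ for matrices, and the $\ell_p$ entropy
$$e_p(M,\Psi)=\sum_{\psi\otimes\varphi\in\Psi}|\langle M,\psi\otimes\varphi\rangle|^p,\qquad 0<p<2,$$
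measures how well the trees fit $M$. If $e_p(M,\Psi)\le1$, the $K$ largest coefficients give $L_2$ error at most $K^{1/2-1/p}$. Up to logarithms, this is also the optimal error for $K$ bits [7].

To use this bound one needs the trees. The procedure of [6] builds each tree from the other in turn and stops when the entropy settles. It comes with no guarantee of approaching the best pair. The later analyses in [2, 9] likewise give their approximation bounds in terms of the trees in hand. Guarantees that require no prior ordering exist for other models, such as co-clustering at a single scale [1] and 0–1 matrices of bounded twin-width [4, 13]. The geometry-oblivious multipole method [20] does not guarantee size and accuracy together. A truncated singular value decomposition needs no trees, but with $K$ parameters its rank is about $K/n$. On a diagonal coefficient matrix with $2K/n$ equal entries and entropy 1, its error is of order $(K/n)^{1/2-1/p}$.

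We prove that for $4/3\le p<2$ and $K\ge n$, the existence of good balanced trees is enough. The rate $K^{1/2-1/p}$ is attained in randomized polynomial time, up to logarithms, from the entries alone. Nothing is assumed about the positions, signs or randomness of the coefficients. We know of no earlier efficient method that attains this rate for any $p<2$.

For orientation, a kernel with bounded mixed derivatives on two $D$-dimensional grids has coefficient decay corresponding to $1/p=1/2+1/D$. The range $p\ge4/3$ then means $D\ge4$. Below $4/3$ our result for real matrices is weaker: at $p=1$ the error is $K^{-3/8}$, against $K^{-1/2}$ for known trees. This loss disappears for data on a fixed finite grid of values, such as questionnaire answers.

To dispense with the trees we must (1) find a substitute for a row tree that can be computed without a column tree, (2) encode what this substitute leaves unexplained, and (3) show that every good pair of trees forces the resulting code to be short.

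### 1.1 Outline

In §2 we recall Haar-like bases and define the cost against which we compete. For (1), in §3 we predict each row by an average of rows from a smaller sample. The prediction error is required to be a matrix of inner products of short vectors, apart from a remainder that is small in the mean. This condition is convex and refers to no column geometry. For (2), in §4 we encode the inner products by random projection, once for each accuracy, and combine the results entry by entry. For (3), §5 proves the compression theorem and deduces the rates.

Several tools are borrowed. Multiscale prediction follows Harten [11], and representing data points by other data points through a convex program is familiar from subspace clustering [8]. Factorization norms of dyadic systems are used in discrepancy theory [15]. Their combination with a hinge loss appears in [18], and the related splitting into low-rank and sparse parts in [5]. We also use random projection [3, 12], Maurey's sampling argument [16], and a clipping rule in the spirit of Lepski's method [14].

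### 1.2 An example

Take dyadic trees on $n=4^t$ rows and columns, and add three matrices. In the first, each row is a combination of the indicators of a few column folders of size $\sqrt n$, chosen differently from row to row. The second has the same form with rows and columns exchanged. The third has $n$ nonzero entries. Now scramble the rows and the columns.

The sum typically has about $n^{3/2}$ nonzero entries, and a low-rank factorization of the first summand alone takes about $n^{3/2}$ numbers. Rows that agree in the second summand differ in the first. Yet the sum has only $N=O(n\log^2n)$ nonzero coefficients in the hidden basis. Normalize it to have norm 1. Then $\sum|c|^{4/3}\le N^{1/3}$, and Theorem 1 with $\lambda=\varepsilon^3N^{-1/2}$ gives error $\varepsilon$ with $n\varepsilon^{-4}$ bits, up to logarithms.

## 2 Tensor Haar-like bases and the cost of a geometry

Let $X$ and $Y$ be the row and column sets, and let $n=\max(\#X,\#Y)\ge2$. Integrals and $L_s$ norms use the normalized counting measure $|\cdot|$. Fix $M:X\times Y\to\mathbb R$ with $\|M\|_2\le1$, so that $\|M\|_\infty\le n$. Fix also $0<\lambda\le1$, and set
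$$L=\lceil\log_2(n/\lambda)\rceil+4,\qquad H=\{2^i\lambda:0\le i\le L\}.$$
Inputs to algorithms are rational. A *code* is a string of $b$ bits from which a fixed deterministic decoder computes a matrix $\widehat M$ in polynomial time.

**Definition 1.** A partition tree on $X$ is *$\beta$-balanced* if every folder with more than one point splits into at least two subfolders, each having at least $\beta$ times its measure. A *Haar-like basis* is an orthonormal basis consisting of the constant function and, for each folder with $k$ subfolders, $k-1$ functions of mean zero that are supported on the folder and constant on its subfolders. We write $I(\psi)$ for the folder of $\psi$, with $I(1)=X$. A *$\beta$-balanced tensor basis* $\Psi=\{\psi\otimes\varphi\}$ is the product of such bases on $X$ and $Y$.

The $(\underline B,\overline B)$-balanced trees of [6] are covered, with $\beta=\underline B$. We write $a\lesssim b$ when $a\le C_\beta L^Cb$, where $C$ is absolute and $C_\beta$ depends only on $\beta$. We will use
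$$\|\psi\|_1\le|I(\psi)|^{1/2},\qquad \sum_\psi|I(\psi)|\,\psi(x)^2\lesssim1\quad\text{for all }x.\tag{1}$$
The first bound is Cauchy–Schwarz. For the second, $\psi^2\le1/(\beta|I(\psi)|)$ because $\psi$ is constant on subfolders. Moreover, a point lies in at most $1+\beta^{-1}\ln n$ folders, and each carries at most $1/\beta$ functions.

**Definition 2.** Let $|c_1|\ge|c_2|\ge\cdots$ be the coefficients of $M$ in $\Psi$, and put $\omega(c)=\min\{c^2,\lambda^{2/3}|c|^{4/3}\}$. The *cost* of $\Psi$ is
$$\mathscr E_\lambda(M,\Psi)=\lambda^2n+\min_{m\ge0}\Big(\lambda^2m^2+\sum_{i>m}\omega(c_i)\Big).$$

Think of $\lambda^2$ as the price of one bit in units of squared error. With the trees known, thresholding would cost about $\lambda^2n+\sum\min\{c_i^2,\lambda^2\}$. Thus $\mathscr E_\lambda$ charges extra only for coefficients above the threshold.

## 3 A convex substitute for the coupled geometry

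We describe the construction for rows. It is repeated for columns with independent randomness. The column objects are denoted by $Y_l$, $V_l$, $D'_l$, $F'_l$ and $\widehat V_l$.

### 3.1 Describing a geometry by a cascade of averages

Let $J=\lceil\log_2\#X\rceil$ and $X_J=X$. For $0\le j<J$, let $X_j$ be a list of $2^j$ independent uniform points of $X$. Repeated points count as different elements. Each $X_j$ carries its own normalized counting measure, and we write $k_j=\#X_j$. For any $f$ independent of the samples,
$$\mathbb E\int_{X_j}f=\mathbb E\int_Xf.\tag{2}$$

Given matrices $U_j$ indexed by $X_j\times X_{j-1}$, define the differences
$$D_0f=f|_{X_0},\qquad D_jf=f|_{X_j}-U_j\big(f|_{X_{j-1}}\big).$$
For any choice of these matrices, the following sum telescopes:
$$f=\sum_{j=0}^JU_J\cdots U_{j+1}D_jf.\tag{3}$$
Each row of our $U_j$ will be either a probability vector or zero. In the second case we call the point of $X_j$ *open*. The single point of $X_0$ is also called open.

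### 3.2 A convex program to construct the averages

Fix $j\ge1$. Write $M_x=M(x,\cdot)$ and $\delta_{xx'}=k_j^{-1/2}\|M_x-M_{x'}\|_2$. The program has two kinds of variables.

1. A nonnegative matrix $U$ on $X_j\times X_{j-1}$, subject to
$$\xi_x:=1-\sum_{x'}U_{xx'}\ge0,\qquad \sum_xU_{xx'}\le\Big(1+\frac1L\Big)\frac{k_j}{k_{j-1}}.\tag{4}$$
2. For each $\eta\in H$, Euclidean vectors $u^\eta_x$ ($x\in X_j$) and $v^\eta_y$ ($y\in Y$), subject to $\|v_y^\eta\|\le1$.

Put
$$Z(x,y)=\sum_{x'}U_{xx'}\big(M(x,y)-M(x',y)\big),\qquad T_\eta(x,y)=\big(|Z(x,y)-\langle u_x^\eta,v_y^\eta\rangle|-\eta\big)_+,$$
and minimize
$$\lambda^2\Big(\sum_x\xi_x\Big)^2+\lambda\sum_{x,x'}U_{xx'}\delta_{xx'}+\sum_{\eta\in H}\Big[\frac{\lambda^2}{\eta^2}\sum_x\|u_x^\eta\|^2+\eta\int_{X_j\times Y}T_\eta\Big].\tag{5}$$

This is a semidefinite program in $U$ and the Gram matrices of the vectors. The choice $U=0$, $u=0$ has value at most $\lambda^2n^2$, so we may impose $\sum_x\|u_x^\eta\|^2\le2n^2\eta^2$. The ellipsoid method [10] then finds a feasible point within $\lambda^2$ of the minimum in polynomial time. Let $F_j$ be its value, and set $F_0=0$. We always have $F_j\le2\lambda^2n^2$. The program uses all of $Y$, so *its solution is independent of the column samples*.

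To obtain $U_j$, declare $x$ open if $\xi_x>1/L$ and replace its row of $U$ by zero. Multiply each other row by $\rho_x=(1-\xi_x)^{-1}\le2$. There are at most $L\sum_x\xi_x$ open points, and (4) gives
$$\int_{X_j}U_jf\le\Big(1+\frac3L\Big)\int_{X_{j-1}}f\le2\int_{X_{j-1}}f\qquad(f\ge0).\tag{6}$$

### 3.3 Making the averages sparse

**Lemma 1.** *Given the samples, we can draw a nonnegative matrix $\widehat U_j$ with mean $U_j$ and the same row sums as $U_j$, having $\lesssim n+\lambda^{-2}F_j$ nonzero entries, such that*
$$\mathbb E\,\|(\widehat U_j-U_j)M\|^2_{L_2(X_j\times Y)}\le\lambda^2n+4F_j.$$

*Proof.* Fix a point $x$ that is not open. Put $x'$ in class $i$ if $i$ is the least nonnegative integer with $\delta_{xx'}\le2^i\lambda$. Since $\delta_{xx'}\le2\sqrt n$, we have $i\le L$. Let $w_i$ be the mass that row $x$ of $U_j$ gives to class $i$. Draw $t_i=\lceil2^iw_i\rceil$ points independently from that row conditioned on the class, and give each the weight $w_i/t_i$.

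The new row is unbiased and sums to 1. It has at most $L+1+\sum_i2^iw_i$ nonzero entries. Its contribution to the expected squared error is at most
$$\sum_{i:\,w_i>0}\frac{w_i^2(2^i\lambda)^2}{t_i}\le\lambda^2\sum_i2^iw_i\le\lambda^2+4\lambda\sum_{x'}U_{xx'}\delta_{xx'}.$$
Summing over $x$ proves both bounds. □

We draw all the $\widehat U_j$ and $\widehat V_l$ independently, given the samples. If $f$ is independent of $\widehat U_j$ given the samples, then Jensen's inequality and (6) give
$$\mathbb E\int_{X_j}|\widehat U_jf|^s\le\Big(1+\frac3L\Big)\mathbb E\int_{X_{j-1}}|f|^s\qquad(s=1,2).\tag{7}$$

## 4 Encoding a block of mixed differences

Fix $j$ and $l$, and let $Z_{jl}=(D_j\otimes D_l')M$, a matrix on $X_j\times Y_l$. The two operators were chosen separately. They can be used together because taking differences of columns preserves a representation by inner products of short vectors.

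### 4.1 A single accuracy

**Lemma 2.** *For each $\eta\in H$ we can compute, in expected polynomial time, a code of $\lesssim n+\lambda^{-2}(F_j+F_l')$ bits for a matrix $W_\eta$ with*
$$|Z_{jl}-W_\eta|\le5\eta+\Theta_\eta\quad\text{pointwise},$$
*where $\Theta_\eta\ge0$ and $\eta\,\mathbb E\int\Theta_\eta\le6\,\mathbb E(F_j+F_l')$.*

*Proof.* Suppress $\eta$ in the notation for the row program. If $x$ is not open, then $D_jM(x,\cdot)=\rho_xZ(x,\cdot)$. Put $\bar u_x=\rho_xu_x$ and $\bar v=D_l'v$, so that $\|\bar v_y\|\le2$. Applying $D_l'$ to $Z-\langle u,v\rangle$ gives
$$|Z_{jl}(x,y)-\langle\bar u_x,\bar v_y\rangle|\le4\eta+2T(x,y)+2\sum_{y'}V_l(y,y')T(x,y'),\tag{8}$$
where the last sum is absent if $l=0$. By (6), the last two terms have integral at most
$$2\int_{X_j\times Y_l}T+4\int_{X_j\times Y_{l-1}}T.$$
As $T$ is independent of the column samples, (2) bounds the expectation of this by $6\,\mathbb EF_j/\eta$. The column program gives the analog of (8) for every row and every column that is not open. Let $\Theta_\eta$ be the sum of the terms involving $T$ in (8) and in this analog.

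It remains to encode, at each entry, one of the two inner products or $Z_{jl}$ itself to accuracy $\eta$. Let $r_x=\|u_x\|^2/\eta^2$, and let $r_y'$ be the corresponding number from the column program. Set $R=\sum r_x+\sum r_y'$, and let $o$ be one plus the total number of open rows and columns. By (5),
$$R+o^2\lesssim1+\lambda^{-2}(F_j+F_l').\tag{9}$$
List the open rows first and the remaining rows by decreasing $r_x$. List the columns in the same way, and record both orders. If $k\ge2o$, a row in a position beyond $k$ is not open and has $r_x\le2R/k$. The same holds for columns.

Record the entries of $Z_{jl}$ in positions $[1,2o]^2$ to accuracy $\eta$. This takes $O(o^2L)$ bits. The other positions are covered by the rectangles
$$(k,2k]\times[1,2k]\quad\text{and}\quad[1,k]\times(k,2k],\qquad k=2o,4o,\ldots,\quad k<n.$$
On a rectangle of the first kind we use (8), where $\|\bar u_x\|\|\bar v_y\|\le4\eta\sqrt{2R/k}$.

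We apply the Johnson–Lindenstrauss lemma in the following form [3, 12]. For $N$ vectors and $0<\varepsilon<1$, a scaled random sign matrix with $O(\varepsilon^{-2}\log N)$ rows preserves every inner product $\langle u,v\rangle$ to within $\varepsilon\|u\|\|v\|$, with probability at least $1/2$. Take $\varepsilon=\frac1{12}(1+R/k)^{-1/2}$, and repeat the draw until it succeeds. The inner products change by less than $\eta/2$.

There are at most $4k$ projected vectors, with $O(L(k+R))$ coordinates in total. Their dimensions and lengths are at most $2^{O(L)}$. Rounding to $O(L)$ bits per coordinate therefore adds an error of at most $\eta/2$. On a rectangle of the second kind we use the column program in the same way. There are $O(L)$ rectangles, so (9) gives the stated length. □

### 4.2 Combining the accuracies

A small $\eta$ gives an accurate estimate that may fail at many entries. A large $\eta$ gives a crude estimate that rarely fails. The crude estimates can be used to limit the damage done by the accurate ones.

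**Lemma 3.** *From the matrices $W_\eta$, $\eta\in H$, the decoder can compute $\widehat Z_{jl}$ with*
$$|Z_{jl}-\widehat Z_{jl}|^2\le36\lambda^2+48^2\sum_{\eta\in H}\eta\,\Theta_\eta\quad\text{pointwise}.$$

*Proof.* Fix an entry, with true value $z$. Start from $w=0$ and run through $H$ in decreasing order. At step $\eta$, replace $w$ by the point of $[w-18\eta,w+18\eta]$ nearest to $W_\eta$. The output is the final value of $w$.

Call $\eta$ good if $\Theta_\eta\le\eta$, so that $|W_\eta-z|\le6\eta$. Before the first step we have $|w-z|\le4n\le12\eta$. If $|w-z|\le12\eta$ before a good step, then that step sets $w=W_\eta$, and the same inequality holds before step $\eta/2$.

If every step is good, the final error is thus at most $6\lambda$. Otherwise let $\eta$ be the first step that is not good. This step and all later ones move $w$ by at most $36\eta$ in total. The final error is at most $48\eta$, and $\eta^2<\eta\Theta_\eta$. □

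## 5 Bounded entropy in an unknown basis implies compression

### 5.1 The algorithm

**Algorithm 1.** Given $M$ and $\lambda$:

1. Draw the samples $X_j$ and $Y_l$.
2. Solve (5) at each level, for rows and for columns, to obtain $U_j$ and $V_l$.
3. Draw and record the sparse matrices $\widehat U_j$ and $\widehat V_l$ of Lemma 1.
4. Record the codes of Lemma 2 for all $j$, $l$ and $\eta$.

Write $\Pi_j=\widehat U_J\cdots\widehat U_{j+1}$, and define $\Pi_l'$ likewise for columns. The decoder applies Lemma 3 and returns
$$\widehat M=\sum_{j,l}(\Pi_j\otimes\Pi_l')\widehat Z_{jl}.\tag{10}$$

The weights in step 3 are rounded down to $O(L)$ bits. All row sums are at most 1 and $\|\widehat Z_{jl}\|_\infty=O(n)$, so this changes (10) by at most $\lambda$ at each entry. That error is absorbed in the bound below, and we ignore it from now on.

### 5.2 A compression theorem

**Theorem 1.** *Let $\|M\|_2\le1$ and $0<\lambda\le1$. Algorithm 1 runs in expected time polynomial in the input length. For every $\beta>0$ and every $\beta$-balanced tensor basis $\Psi$, its code length $b$ and its output $\widehat M$ satisfy*
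$$\mathbb E\big(\|M-\widehat M\|_2^2+\lambda^2b\big)\le C_\beta L^C\,\mathscr E_\lambda(M,\Psi).$$
*The algorithm is given neither $\Psi$ nor $\beta$.*

*Proof.* The running time follows from the constructions above and the bound $F_j,F_l'\le2\lambda^2n^2$. Write $\mathscr E=\mathscr E_\lambda(M,\Psi)$. Let $\widehat D_j$ and $\widehat D_l'$ be the differences formed with $\widehat U_j$ and $\widehat V_l$, and put $\widetilde Z_{jl}=(\widehat D_j\otimes\widehat D_l')M$. We need two inequalities.

*The trees bound the programs:*
$$\mathbb EF_j\lesssim\mathscr E,\qquad \mathbb EF_l'\lesssim\mathscr E.\tag{11}$$

*The programs bound the error in each block:*
$$\mathbb E\|\widetilde Z_{jl}-\widehat Z_{jl}\|_2^2\lesssim\lambda^2n+\mathbb E(F_j+F_l').\tag{12}$$

Assume both for the moment. Lemmas 1 and 2, with (11), give $\lambda^2\mathbb Eb\lesssim\mathscr E$. Applying (3) in both variables to the sparse matrices gives
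$$M-\widehat M=\sum_{j,l}(\Pi_j\otimes\Pi_l')(\widetilde Z_{jl}-\widehat Z_{jl}).\tag{13}$$
Given the samples, $\widetilde Z_{jl}-\widehat Z_{jl}$ is independent of the factors of $\Pi_j$ and $\Pi_l'$. There are at most $2L$ factors, so by (7) they increase its expected squared norm by at most $(1+3/L)^{2L}\le e^6$. The sum (13) has at most $L^2$ terms. Hence (11) and (12) give the theorem.

**Proof of (12).** Lemmas 2 and 3 give the required bound for $Z_{jl}-\widehat Z_{jl}$. For the remaining part, write
$$\widetilde Z_{jl}-Z_{jl}=\widehat D_l'G+D_jG',\tag{14}$$
where $G=(\widehat D_j-D_j)M$ is a matrix on $X_j\times Y$ and $G'=(\widehat D_l'-D_l')M$ is a matrix on $X\times Y_l$. Here $G=0$ if $j=0$, and $G'=0$ if $l=0$.

The matrix $G$ is independent of all the column randomness. So (2) and (7) give $\mathbb E\|\widehat D_l'G\|_2^2\le6\,\mathbb E\|G\|_2^2$. In the same way, (2) and (6) give $\mathbb E\|D_jG'\|_2^2\le6\,\mathbb E\|G'\|_2^2$. Lemma 1 bounds both right-hand sides.

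**Proof of (11).** By symmetry it is enough to treat $F_j$ with $j\ge1$. Write $k=k_j$, and let $m$ attain the minimum in Definition 2. We use the trees to build a feasible point of (5).

*The averages.* Put $\kappa=C_0L^3/k$, with $C_0$ a large absolute constant. The maximal row folders of measure at most $\kappa/\beta$ form a partition $\mathscr P$ of $X$. Either $\mathscr P=\{X\}$, or every cell has measure greater than $\kappa$. Since $k_{j-1}\ge k/2$, Chernoff's inequality shows that the following event has probability at least $1-n^{-2}$: every cell $P$ has measure within a factor $1\pm1/(3L)$ of $|P|$ in both $X_j$ and $X_{j-1}$. The complement contributes at most $2\lambda^2$ to $\mathbb EF_j$, so we work on this event. Each cell then contains $\lesssim1$ points of $X_j$.

Call $\psi$ *fine* if $|I(\psi)|\le\kappa/\beta$. A fine function is supported in one cell and satisfies
$$k\,|I(\psi)|\lesssim1.\tag{15}$$
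Every other $\psi$ is constant on each cell. For each of the $m$ largest coefficients whose row function is fine, mark the cell supporting that function. Define
$$U_{xx'}=\frac1{\#(P\cap X_{j-1})}\quad\text{if $x$ and $x'$ lie in the same unmarked cell }P,$$
and $U_{xx'}=0$ otherwise. Then (4) holds and $\sum\xi_x\lesssim m$. So the first term of (5) is $\lesssim\lambda^2m^2$.

Let $\Gamma$ consist of the terms $c\,\psi\otimes\varphi$ of the expansion that have $\psi$ fine and are not among the $m$ largest. For every term outside $\Gamma$, we have $\psi(x)=\psi(x')$ whenever $U_{xx'}>0$. Such terms contribute nothing to (5). Write the sum of the terms in $\Gamma$ as $E+B$, where $E$ contains those with $|c|\le\lambda$. Neither $E$ nor $B$ depends on the samples, and $\|E\|_2^2\le\mathscr E$.

For $s=1,2$ and a function $f$ from $X$ to a normed space, (4) gives
$$\frac1k\sum_{x,x'}U_{xx'}\|f(x)-f(x')\|^s\le2\int_{X_j}\|f\|^s+4\int_{X_{j-1}}\|f\|^s.\tag{16}$$
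For nonrandom $f$, the right side has expectation $6\int_X\|f\|^s$. By Jensen's inequality it also bounds $\int_{X_j}\|\Delta f\|^s$, where $\Delta f(x)=\sum_{x'}U_{xx'}(f(x)-f(x'))$.

*The second term of (5).* We have
$$\lambda\delta_{xx'}\le\lambda^2+k^{-1}\|E_x-E_{x'}\|_2^2+\lambda k^{-1/2}\|B_x-B_{x'}\|_2$$
whenever $U_{xx'}>0$. By (16) and (1), the expected contribution is at most
$$\lambda^2n+6\|E\|_2^2+6\lambda\sum_B|c|\,\big(k|I(\psi)|\big)^{1/2}.$$
This is $\lesssim\mathscr E$, by (15) and because $\lambda|c|\le\omega(c)$ for $|c|>\lambda$.

*The bracket in (5).* Fix $\eta\in H$. Define the height of a term by
$$h=|c|\,\big(|I(\psi)|\,|I(\varphi)|\big)^{-1/2}.$$
Split $B=B_1+B_2$, where $B_1$ contains the terms with
$$h\le\eta\,(|c|/\lambda)^{2/3}.\tag{17}$$
We represent $B_1$ by inner products. Define vectors indexed by the column functions $\varphi$:
$$a(x)_\varphi=|I(\varphi)|^{-1/2}\langle B_1(x,\cdot),\varphi\rangle,\qquad g(y)_\varphi=|I(\varphi)|^{1/2}\varphi(y).$$
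Then $B_1(x,y)=\langle a(x),g(y)\rangle$, and $\gamma=\max_y\|g(y)\|\lesssim1$ by (1). Take $v_y^\eta=g(y)/\gamma$ and $u_x^\eta=\gamma\,\Delta a(x)$. By (16), orthonormality, (15) and (17), the first term of the bracket contributes at most
$$\frac{6\gamma^2\lambda^2k}{\eta^2}\sum_{B_1}\frac{c^2}{|I(\varphi)|}\ \lesssim\ \sum_{B_1}\frac{\lambda^2h^2}{\eta^2}\ \le\ \sum_{B_1}\lambda^{2/3}|c|^{4/3}\ \le\ \mathscr E.$$

The remainder $Z-\langle u^\eta,v^\eta\rangle$ equals $\Delta B_2+\Delta E$. Since $\eta(|t|-\eta)_+\le t^2$, we have $\eta T_\eta\le\eta|\Delta B_2|+|\Delta E|^2$. By (16), the second term of the bracket contributes at most $6\eta\|B_2\|_1+6\|E\|_2^2$. Finally, (1) and the failure of (17) give
$$\eta\|B_2\|_1\le\sum_{B_2}\frac{\eta c^2}{h}\le\sum_{B_2}\lambda^{2/3}|c|^{4/3}\le\mathscr E.$$
The same $U$ serves for all $\eta$. Summing over the $L+1$ accuracies proves (11). □

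The exponent $4/3$ comes from the last step. A term of height $t\eta$ costs $\lambda^2t^2$ as part of an inner product, or $c^2/t$ as part of the remainder. The smaller of the two never exceeds $\lambda^{2/3}|c|^{4/3}$.

The encoder can evaluate $\|M-\widehat M\|_2^2+\lambda^2b$. Keeping the best of $t$ runs therefore gives the bound of Theorem 1, doubled, with probability at least $1-2^{-t}$.

The theorem also tolerates arbitrary perturbations. Since $\omega(c+c')\le4\omega(c)+4c'^2$, for any matrix $M_0$ we have
$$\mathscr E_\lambda(M,\Psi)\le4\,\mathscr E_\lambda(M_0,\Psi)+4\|M-M_0\|_2^2.$$

### 5.3 Rates under an entropy condition

**Corollary 1.** *Let $0<p<2$ and $n\le K\le n^2$. Suppose that $e_p(M,\Psi)\le1$ for some $\beta$-balanced tensor basis. Given $M$, $p$ and $K$, a randomized polynomial-time algorithm produces, with probability at least $0.99$, a code with*
$$b\le C_{p,\beta}\,K\log^Cn,\qquad\|M-\widehat M\|_2\le C_{p,\beta}\,K^{-r}\log^Cn,$$
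*where*

1. *$r=\frac1p-\frac12$ if $\frac43\le p<2$;*
2. *$r=\frac1{2p}-\frac18$ if $0<p<\frac43$.*

*Proof.* The hypothesis implies $\|M\|_2\le1$. Take $\lambda=K^{-r-1/2}$; rounding it to a power of two affects only constants. By Theorem 1 it suffices to show $\mathscr E_\lambda\le3\lambda^2K$.

In case 1, take $m=0$. We have $\omega(c)\le\lambda^{2-p}|c|^p$, and $\lambda^{2-p}=\lambda^2K$.

In case 2, take $m=\lfloor\sqrt K\rfloor$. For $i>m$ we have $|c_i|\le K^{-1/(2p)}$, and so
$$\sum_{i>m}\omega(c_i)\le\lambda^{2/3}K^{-(4/3-p)/(2p)}=\lambda^2K.\qquad\square$$

The exponent in case 1 is optimal, by the standard packing argument (compare [7]).

**Proposition 1.** *Let $\#X=\#Y=n$ and $1\le K\le n^2/16$. Fix any tensor basis $\Psi$ and any decoder, which may depend on $\Psi$. Some $M$ with $e_p(M,\Psi)=1$ has error at least $\frac12(16K)^{1/2-1/p}$ for every code of at most $K$ bits.*

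*Proof.* Put $N=16K$. A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{\pm1\}^N$. Greedy selection thus gives at least $e^{2K}>2^{K+1}$ sign vectors at mutual distance greater than $N/4$. Multiply them by $N^{-1/p}$ and use them as coefficients of $N$ fixed basis functions. The resulting matrices have entropy 1 and mutual distances greater than $N^{1/2-1/p}$. The decoder has fewer than $2^{K+1}$ outputs, and each lies within half that distance of at most one of these matrices. □

### 5.4 The analog for questionnaires

When the entries come from a fixed grid, a single accuracy suffices and no term is too high for the inner products. The algorithm then competes with thresholding itself.

**Theorem 2.** *Let $q\le n$ be a positive integer, let $M$ take values in $\{0,\pm\frac1q,\ldots,\pm1\}$, and let $0<\lambda\le1$. A variant of Algorithm 1 runs in expected polynomial time and satisfies, for every $\beta$-balanced tensor basis,*
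$$\mathbb E\big(\|M-\widehat M\|_2^2+\lambda^2b\big)\lesssim q^3\sigma,\qquad\sigma=\lambda^2n+\sum_i\min\{c_i^2,\lambda^2\}.$$
*For fixed $q$, Corollary 1 therefore holds for such matrices with $r=\frac1p-\frac12$ for all $0<p<2$.*

*Proof.* Use the single accuracy $\eta=1/(36qL^2)$. In the program, require $\xi=0$ and keep only the bracket of (5). There is always a feasible point of value at most $4\lambda^2n^2/\eta^2$: take $U$ uniform, $u_x=Z(x,\cdot)$, and coordinate vectors $v_y$. This bound replaces $\lambda^2n^2$ in solving the program and on the exceptional event in the proof of (11).

By (1) and $\|M\|_\infty\le1$, every term has height $h\le1$. Repeat the proof of (11) with $m=0$, $B_1=B$ and $B_2=0$. It gives
$$\mathbb EF_j\lesssim\frac{\lambda^2}{\eta^2}\big(1+\#\{i:|c_i|>\lambda\}\big)+\sum_{|c_i|\le\lambda}c_i^2\lesssim q^2\sigma,$$
and the same for $F_l'$. The proof of Lemma 2 applies to this $\eta$, and we take $\widehat Z_{jl}=W_\eta$.

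Let each row of $\widehat U_j$ be the empirical distribution of $\lceil4L/\eta^2\rceil$ independent draws from the corresponding row of $U_j$, and likewise for $\widehat V_l$. Then (7) holds and $\lambda^2\mathbb Eb\lesssim q^2\sigma$. By Hoeffding's inequality, the matrices in (14) satisfy $\mathbb E(|G|-\eta)_+\le\lambda^2$ and $\mathbb E(|G'|-\eta)_+\le\lambda^2$ at each entry, given the samples.

By (14) and Lemma 2, $|\widetilde Z_{jl}-\widehat Z_{jl}|$ is therefore at most $9\eta$ plus a nonnegative function whose expected integral is $\lesssim q^2\sigma/\eta\lesssim q^3\sigma$. Let $M'$ be the sum (10). By (13), and (7) with $s=1$,
$$|M-M'|\le\frac1{4q}+\Xi,\qquad\Xi\ge0,\qquad\mathbb E\int\Xi\lesssim q^3\sigma.$$
Obtain $\widehat M$ by rounding each entry of $M'$ to the nearest allowed value. The entry is exact where $\Xi<1/(4q)$. Elsewhere $|M-\widehat M|\le\min\{2,4\Xi\}$. Hence $|M-\widehat M|^2\le8\Xi$ everywhere, which proves the inequality.

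For the last assertion, use $\min\{c^2,\lambda^2\}\le\lambda^{2-p}|c|^p$ with $\lambda=K^{-1/p}$. □

## 6 Conclusion

For $4/3\le p<2$ and at least $n$ bits, the optimal compression rate for matrices of bounded $\ell_p$ entropy on balanced trees can be reached in polynomial time, up to logarithms, without knowing the trees. Three facts account for this.

1. The effect of an unknown column tree can be expressed by a convex factorization condition, so the rows can be organized on their own (§3).
2. That condition survives averaging of the columns, so the two separate organizations can be used together (§4).
3. Each coefficient can be charged either to the factorization or to a remainder. For $p\ge4/3$, the entropy pays for the cheaper choice (§5).

The algorithm produces a code. It does not produce a pair of trees or a fast multiplication scheme, and we have treated only matrices. For general real matrices with $p<4/3$, and in particular for the $\ell_1$ entropy used as a stopping rule in [6], we do not know whether the exponent $1/p-1/2$ can be attained in polynomial time.
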